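# Fund Separation in Big Data Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor trades one asset using a regularized linear policy in $p$ market features. We ask how many fixed linear indices of the features are needed to reproduce the optimal policy of every risk-averse investor to accuracy $\varepsilon$. For independent light-tailed features, $\varepsilon^{-2}$ indices suffice up to logarithmic factors, and this is optimal. The bound does not involve $p$, allows utilities with kinks, and assumes nothing about how the return depends on the features. If the features are only pairwise independent, or $t$-wise independent for any fixed $t$, the number can be exponential in a power of $1/\varepsilon$.

## 1 Introduction

Since Tobin [15], portfolio theory has asked when investors with different preferences can be served by the same few funds. Exact separation restricts either the utilities [5] or the returns [14]. Approximate separation has been studied in diffusion markets [7].

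We take up the question in the model of *Big Data Portfolio Optimization* [1] (see also [4]). There the position in a single asset is linear in many features, the utility is any Lipschitz concave function, and the law of the return given the features is arbitrary. Those works consider one investor at a time. A manager with many clients would also want to know how much their optimal policies can differ. Could she replace the $p$ features by a short list of indices, chosen before she meets the clients?

The answer turns on a detail of the model. The features in [1] are assumed pairwise independent, whereas its use of Hoeffding's inequality calls for mutual independence. Under the stronger assumption, we show that the worst-case number of indices is $\varepsilon^{-2}$ up to logarithms (Theorems 1 and 2). Under the weaker one, no polynomial bound holds (Theorem 3). All of these results concern population optima.

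The closest earlier results come from regression. Li and Duan [12] proved that all convex losses select the same direction when the response depends on a single index and the features have linear conditional expectations, as Gaussian features do. Hall and Li [9] showed that this linearity holds approximately for most directions. Without a model for the response, Diakonikolas et al. [6] found a subspace of dimension $\mathrm{poly}(1/\varepsilon)$ containing a near-optimal halfspace, for Gaussian features. Theorem 1 needs neither an index model, Gaussian features, nor typical directions, and it covers all utilities at once with the optimal exponent. Work on omniprediction [3] also counts linear scores, but it allows nonlinear post-processing and compares losses rather than policies.

Our upper bound borrows the cumulant expansion of Barbour [2], and its use for recursive moment bounds in random matrix theory [11, 13]. Our lower bounds prescribe marginal utilities first and recover the utility afterwards, as in Dybvig and Ross [8].

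## 2 Model and Main Results

### 2.1 Assumptions and definitions

A market $M$ is the joint law of a return $R$, with $|R|\le\bar r$, and pairwise independent features $X_1,\dots,X_p$ of mean 0 and variance 1. An investor has an increasing, concave, $\gamma$-Lipschitz utility $u$ and a parameter $\lambda>0$. Her policy is
$$q_{u,\lambda}=\arg\max_q\ \Psi_u(q)-\lambda\|q\|^2,\qquad \Psi_u(q)=\mathbf E\,u(R\,q^TX).$$
As $\Psi_u$ is $\gamma\bar r$-Lipschitz, $\|q_{u,\lambda}\|\le\gamma\bar r/2\lambda$.

**Definition.** $N_M(\varepsilon)$ is the least dimension of a subspace $V\subseteq\mathbb R^p$ such that every investor satisfies
$$\operatorname{dist}(q_{u,\lambda},V)\le\varepsilon\,\frac{\gamma\bar r}{2\lambda}.$$

A basis of $V$ is a list of indices. The distance $\|q-q'\|$ is the root mean square difference between the positions $q^TX$ and $q'^TX$.

We write $c,C$ for positive absolute constants, $\circ$ for the entrywise product, and $\mathcal E(A)=\{z:zz^T\preceq A\}$. By Schur's product theorem, $\mathcal E(A)\circ\mathcal E(A')\subseteq\mathcal E(A\circ A')$.

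### 2.2 Separation with independent features

**Theorem 1.** *Suppose the features are mutually independent and $\mathbf Ee^{|X_i|/\nu}\le2$ for all $i$, where $\nu\ge1$. Then for every $p$, every joint law with $R$, and every $\varepsilon\in(0,1)$,*
$$N_M(\varepsilon)\le C\,\varepsilon^{-2}\big(\nu\log(3/\varepsilon)\big)^{C}.$$

This covers both the Gaussian and the bounded features discussed in [1].

The proof halves the approximation error repeatedly. At each step we enclose the part of the policies already approximated in an ellipsoid, enlarged to absorb the cumulants of the features (Lemma 1). We then show that, on average over any population of investors, the remaining directions behave as noise (Lemma 2). Risk aversion forces some member of the population to hold little of that noise (Lemma 3). A fixed point theorem turns "some" into "all".

**Normalization.** Rescaling $R$ by $\bar r$ and $q$ by $\gamma\bar r/2\lambda$ makes the objective a multiple of
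$$F(q)=\mathbf E\,\phi_R(q^TX)-\tfrac12\|q\|^2,$$
where $\phi_r(y)=\tilde u(ry)$, $|r|\le1$, and $\tilde u$ is concave and 1-Lipschitz.

Let $\ell=\lceil C\nu\log(3\nu/\varepsilon)\rceil$ with $C$ large. Clip each feature at $\pm\ell/4$ and standardize it again. The changes are independent and centered, with standard deviations at most $\varepsilon^2/100$. Round $R$ toward zero to a multiple of $\varepsilon^2/100$. Together these operations change $F$ by at most $\varepsilon^2/50$ on the unit ball, so by strong concavity they move its maximizer by at most $\varepsilon/5$. Finally, keep a finite $\varepsilon/5$-net of the new maximizers.

We may thus assume that $|X_i|\le\ell$, that $R$ takes at most $2^\ell$ values, and that there are finitely many investors. Of $\phi_r$ we use only that it is concave and 1-Lipschitz.

Put $\theta=\ell^{-C_0}$, where the large absolute constant $C_0$ is chosen last. The notation $a\lesssim b$ means $a\le\ell^Cb$ with $C$ independent of $C_0$. We construct increasing sets of features $H_l$ and increasing subspaces $W_l$, for $0\le l\le\ell$, such that every policy $q$ satisfies
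$$\operatorname{dist}(q,\mathbb R^{H_l}+W_l)\le2^{-l},\qquad\dim W_l\le\theta^{-4}4^l,\qquad|H_l|\le\theta^{-18}4^l.\tag{1}$$
Theorem 1 then follows by taking $2^{-l}\in(\varepsilon/4,\varepsilon/2]$.

**The inductive step.** Start with $H_0=\emptyset$ and $W_0=\{0\}$. Assume (1) up to some $l<\ell$, and set
$$\delta=2^{-l},\qquad\sigma=\delta/\ell^4,\qquad\tau=\theta^3\sigma,\qquad\eta=1/(6\ell^6).$$

Delete the coordinates in $H_l$. Let $\bar q$ be what remains of $q$, and let $\Pi_j$ be the projection onto what remains of $W_j$. Write $\bar q=v+d$ with $v=\Pi_l\bar q$, so that $\|d\|\le\delta$. The vector $v$ is the sum of the increments $(\Pi_j-\Pi_{j-1})\bar q$, which have norm at most $2^{1-j}$. Therefore
$$v\in\mathcal E(A),\qquad A=l\sum_{j=1}^l4^{1-j}\Pi_j,\qquad\operatorname{tr}A\le4\ell^2\theta^{-4}\le\theta^{-5}.\tag{2}$$

Let $\mu$ be a probability distribution on the investors, and let $\langle\cdot\rangle$ denote its average. Define
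$$A_\mu=\theta^{-2}A+\theta^{-4}\delta^{-2}\langle dd^T\rangle,\qquad T=\{i\notin H_l:(A_\mu)_{ii}<\theta^4\tau^2\}.$$
Since $\operatorname{tr}A_\mu\le2\theta^{-7}$, at most $\theta^{-18}4^l$ features lie outside $H_l\cup T$. From now on $v$, $d$ and all matrices are restricted to $T$. Vectors on $T$ are extended by zero when needed.

Let $k_s\in\mathbb R^T$ list the $s$-th cumulants of the features. By Claim 2 in the Appendix, $c_s=\ell^{-4s}k_{s+1}$ has entries in $[-1,1]$ for $2\le s\le\ell$.

**Lemma 1.** *There is a matrix $\bar A\succeq A_\mu$ with $\operatorname{tr}(\bar A-A_\mu)\le\theta^{-4}$, $\bar A_{ii}\le\tau^2$, and*
$$(c_sc_s^T)\circ\bar A^{\circ s}\preceq\tau^{2s-2}\bar A\qquad(2\le s\le\ell).$$
*Each entry $\bar A_{ij}$ is a continuous function of $(A_\mu)_{ij}$ alone.*

*Proof.* Starting from $A_\mu$, iterate the map
$$Z\mapsto A_\mu+\sum_{s=2}^\ell\tau^{2-2s}(c_sc_s^T)\circ Z^{\circ s}.$$
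It preserves positive semidefiniteness and acts entrywise. For an entry $a$ of $A_\mu$ we have $|a|<\theta^4\tau^2$. The map is therefore a contraction of $[-2|a|,2|a|]$, on which the sum is at most $8\theta^4|a|$ in absolute value. Its fixed point has all the stated properties. ∎

Put $\Sigma=\delta^2I+\bar A$ and $|z|_\Sigma=\delta(z^T\Sigma^{-1}z)^{1/2}\le\|z\|$. To each investor attach
$$e=\delta\Sigma^{-1}d,\qquad q^0=q-\delta e,\qquad\Delta=d^T\Sigma^{-1}d=\|e\|^2+e^T\bar Ae/\delta^2\le1.$$
Cauchy–Schwarz and the bound $\Sigma\succeq\theta^{-4}\delta^{-2}\langle dd^T\rangle$ give
$$|e^Tz|\le|z|_\Sigma,\qquad\langle(e^Tz)^2\rangle^{1/2}\le\theta^2\delta|z|_\Sigma.\tag{3}$$
On $T$ we have $q^0_T=v+\bar Ae/\delta$, with $v\in\theta\mathcal E(\bar A)$. Hence
$$q^0_T\in2\mathcal E(\bar A),\qquad|e^Tq^0-e^T\bar Ae/\delta|\le\theta\delta,\qquad|e^Tq^0|\le2\delta.\tag{4}$$

Fix a value $r$ of the return. Let $g$ be the derivative of the smoothing of $\phi_r$ at scale $\sigma$ given in Claim 1, and let $\kappa=-g'\ge0$. Both are evaluated at $y=x^Tq^0$. With $w=e^Tx$, define the following functions of $x$:
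$$h=g/\delta-\eta\kappa w,\qquad S_r=\langle hw-e^T\nabla h\rangle,\qquad B_r=1+\langle\kappa(1+w^2)\rangle.$$
We record that
$$e^T\nabla h=-(\kappa/\delta+\eta\kappa'w)\,e^Tq^0-\eta\kappa\|e\|^2.\tag{5}$$

**Lemma 2.** *For each fixed $r$, we have $\|S_r(X)/B_r(X)\|_{L^{2\ell}}\le2\ell^{-11}$.*

*Proof.* We drop the subscript $r$.

*Step 1: a norm on derivatives.* Let $\mathcal C_s$ be the convex hull of $\sigma^{-s}\mathcal E(\bar A^{\circ s})$ and the Euclidean ball of radius $\theta^s$. Its elements have entries at most $\theta^s$ in absolute value, and $\mathcal C_s\circ\mathcal C_{s'}\subseteq\mathcal C_{s+s'}$. Lemma 1 gives
$$|z|_\Sigma\le\ell^4\quad(z\in\mathcal C_1),\qquad|k_{s+1}\circ z|_\Sigma\le(\ell^4\theta)^s\quad(z\in\mathcal C_s,\ 2\le s\le\ell).\tag{6}$$
For the second bound on the ellipsoid, note that $|c_s\circ z|_\Sigma\le\delta\tau^{s-1}\sigma^{-s}\le\theta^s$.

At a fixed point $x$, let $D_sf=(\partial_i^sf/s!)_{i\in T}$. For $0<\varrho\le1/8$, define
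$$[f]=\sum_{s\ge1}\varrho^s\|D_sf\|_{\mathcal C_s},$$
where $\|\cdot\|_{\mathcal C_s}$ is the norm with unit ball $\mathcal C_s$. By Leibniz's rule, $|f|+[f]$ is submultiplicative.

*Step 2: derivatives of $S$ and $B$.* Both $S$ and $B-1$ have the form $\langle a_0(y)+a_1(y)w+a_2(y)w^2\rangle$. By (4), (5) and Claim 1,
$$|a_1|\lesssim1/\delta,\qquad|a_2|\le\kappa\le1/\sigma,\qquad|a_j^{(s)}|\lesssim(s+1)!\,\sigma^{-s}\kappa\quad(s\ge1).$$

Consider a term in which $s\ge1$ derivatives fall on some $a_j$, and $j'\le2$ fall on $w$. It carries the vector $(q^0_T/\sigma)^{\circ s}\circ e^{\circ j'}$, which lies in $2^s\mathcal C_{s+j'}$. For $j'=0$ this follows from (4). For $j'\ge1$ it holds because the Euclidean norm is at most $(2\theta^3)^s$. These terms contribute $\lesssim\varrho B$ in total.

The other terms are $\langle(a_1+2a_2w)e\rangle$ in $D_1$ and $\langle a_2e^{\circ2}\rangle$ in $D_2$. By (3) and $\langle\kappa^2w^2\rangle\le B/\sigma$, the first has Euclidean norm $\lesssim\theta^2B$. So does the second, since $\langle e_i^2\rangle\le\theta^4\delta^2$ and $\sum_i\langle e_i^2\rangle\le1$. Thus $[S],[B]\lesssim\varrho B$.

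The same expansion applies to $h$, with the additional term $-\eta\kappa e\in\theta^{-1}\kappa\,\mathcal C_1$. We obtain
$$[h]\lesssim\theta^{-1}\kappa(1+w^2),\qquad\langle h^2\rangle^{1/2}\lesssim B/\delta.\tag{7}$$

Let $U=\ell^{12}S/B$. Fix $\varrho=\ell^{-C}$, with $C$ large but independent of $C_0$. Expanding $1/B$ in a geometric series gives $[1/B]\le1/B$ and $[U]\le(1+|U|)/\ell$. So $\Phi=U^{2\ell-1}/B$ satisfies
$$|\Phi|+[\Phi]\le C\Omega,\qquad\Omega=(1+|U|)^{2\ell-1}/B.$$

*Step 3: the expansion.* Apply Claim 2 to each $X_i$, $i\in T$, conditionally on the other features. This step requires mutual independence. The term $\Phi\,e^T\nabla h$ cancels, leaving
$$\mathbf E[S\Phi]=\mathbf E\Big\langle h\,e^TD_1\Phi+\sum_{s=2}^\ell e^T\big(k_{s+1}\circ D_s(h\Phi)\big)\Big\rangle+\mathrm{Rem}.$$

The terms with no derivative on $h$ add up to $\langle h\,e^Tz\rangle$, where $z=\sum_{s=1}^\ell k_{s+1}\circ D_s\Phi$ is the same for all investors. By (6), $|z|_\Sigma\lesssim\Omega$. By (3) and (7), these terms are $\lesssim\theta^2B\Omega$.

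By (3), (6) and (7), the terms with a derivative on $h$ are at most
$$C\langle[h]\rangle\,\Omega\sum_{s\ge2}(\ell^4\theta/\varrho)^s\lesssim\theta B\Omega.$$

For the remainder, $h\Phi$ is real analytic, and its Taylor series at $X$ in coordinate $i$ has radius at least $\varrho/\theta>4\ell$. Consequently,
$$\sup_{|x_i|\le\ell}\frac{|\partial_i^{\ell+1}(h\Phi)|}{(\ell+1)!}\le\sum_{s>\ell}(4\ell)^s\,|D_s(h\Phi)(X)_i|.$$
Since $\operatorname{tr}\bar A\le\theta^{-8}$, the elements of $\mathcal C_s$ have Euclidean norm at most $\theta^{s-5}/\sigma$. We also have $\langle|h|+[h]\rangle\lesssim B/(\theta\delta)$. Summing against $|e_i|$ and using $\delta\ge2^{-\ell}$, we find
$$|\mathrm{Rem}|\lesssim(4\ell^4\theta/\varrho)^\ell\,\theta^{-6}\delta^{-2}\,\mathbf E[B\Omega]\le\theta\,\mathbf E[B\Omega].$$

For $C_0$ large enough, these bounds yield
$$\mathbf EU^{2\ell}=\ell^{12}\,\mathbf E[S\Phi]\le\mathbf E(1+|U|)^{2\ell-1}.$$
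So $b=\|U\|_{L^{2\ell}}$ satisfies $b^{2\ell}\le(1+b)^{2\ell-1}$, which forces $b\le2\ell$. ∎

**Lemma 3.** *Some investor in the support of $\mu$ has $\Delta\le1/8$.*

*Proof.* We now evaluate everything at the actual pair $(R,X)$, and put $K=\mathbf E\kappa$. When $|w|\le\ell^2$, Claim 1 gives
$$\phi_R(y+\delta w)-\phi_R(y)\le\delta^2\big(hw+C\ell^{-7}(1+\kappa)\big).$$
On the same event $|\eta\kappa'w|\le\kappa/6\delta$, so (4) and (5) give $e^T\nabla h\le\kappa(2\theta-\eta\Delta)$. By (4), the penalties satisfy
$$\tfrac12\|q\|^2-\tfrac12\|q^0\|^2\ge\delta^2(\Delta/2-\theta).$$
Because $q$ is optimal, it follows that
$$0\le\delta^{-2}\big(F(q)-F(q^0)\big)\le\mathbf E[hw-e^T\nabla h]+(1+K)(C\ell^{-7}-\eta\Delta).\tag{8}$$
Here the event $|w|>\ell^2$ has been absorbed by Cauchy–Schwarz. It has probability at most $2e^{-\ell^2/2}$ by Hoeffding's inequality, every integrand is $\lesssim\delta^{-1}(1+w^2)$, and $\mathbf Ew^4\lesssim1$.

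By Lemma 2 and Markov's inequality, $S_r\le64\ell^{-11}B_r$ holds for all values $r$ at once, outside an event of probability $2^{-9\ell}$. This union bound is why $R$ may depend on $X$ arbitrarily. Absorbing the exceptional events as before,
$$\mathbf ES_R\le C\ell^{-11}\mathbf EB_R\le C\ell^{-7}\langle1+K\rangle.$$
Averaging (8) now gives $\langle(1+K)\Delta\rangle\le(C/\ell)\langle1+K\rangle$. This suffices because $\ell$ is large. ∎

We use the following classical result [10].

**Theorem (Knaster–Kuratowski–Mazurkiewicz).** *Let $Z_1,\dots,Z_n$ be closed subsets of the simplex of distributions on $\{1,\dots,n\}$. If every $\mu$ lies in $Z_j$ for some $j$ in its support, then the sets have a common point.*

Let $Z_j$ be the set of $\mu$ for which investor $j$ has $\Delta\le1/8$. A small change in $\mu$ can only enlarge $T$. Enlarging $T$ can only increase $\Delta=\sup_z(2z^Td-z^T\Sigma z)$, and the entries of $\Sigma$ vary continuously by Lemma 1. So $\Delta$ is lower semicontinuous in $\mu$, and $Z_j$ is closed. By Lemma 3, there is a $\mu$ for which every investor has $\Delta\le1/8$.

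For this $\mu$, let $H_{l+1}$ be the complement of $T$. The matrix $\bar A-\theta^{-2}A\succeq0$ has trace at most $2\theta^{-4}$. Form $W_{l+1}$ by adding to $W_l$ its eigenvectors with eigenvalue at least $\delta^2$. There are at most $2\theta^{-4}4^l$ of them, so both size bounds in (1) persist.

Let $z$ be a unit vector orthogonal to $\mathbb R^{H_{l+1}}+W_{l+1}$. Then $Az=0$, $z^Tv=0$ and $z^T\Sigma z\le2\delta^2$. Therefore
$$z^Tq=z^Td\le\sqrt{\Delta\,z^T\Sigma z}\le\delta/2.$$
The induction is complete, and Theorem 1 follows. ∎

### 2.3 Lower bounds in the big data regime

The exponent in Theorem 1 cannot be improved, and no fixed order of independence can replace its hypothesis.

**Theorem 2.** *For every small enough $\varepsilon$, some market with mutually independent $\pm1$ features has $N_M(\varepsilon)\ge c\,\varepsilon^{-2}\log^{-8}(1/\varepsilon)$.*

**Theorem 3.** *For every $t\ge2$ and $\varepsilon\le\varepsilon_0(t)$, some market with $t$-wise independent $\pm1$ features has $N_M(\varepsilon)\ge\exp(c\,\varepsilon^{-1/3}/t)$.*

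One construction gives both results. The utility selects a subset of $m$ primary features, and holding this subset creates a hedging demand tied to its parity.

Let $x$ be uniform on $\{\pm1\}^m$, and write $\chi_J(x)=\prod_{i\in J}x_i$. We use one of two vectors $\xi$ of secondary signs.

- **Market I.** The signs $\xi_a$, $a\in\{\pm1\}^m$, are uniform and independent of each other and of $x$. We set $s_0=\xi_x$, and $\mathcal J$ is the family of all subsets of $\{1,\dots,m\}$ of size at least 2.
- **Market II.** We set $\xi=(\chi_J(x))_{J\in\mathcal J}$ and $s_0=1$. Here $\mathcal J$ is a maximal family of sets of size at least 2 for which $(x,\xi)$ is $t$-wise independent.

In Market II, maximality implies that every parity is a product of at most $t-1$ coordinates of $(x,\xi)$. Hence $|\mathcal J|\ge2^{m/(t-1)}-m-1$.

Put $s_i=x_i$ for $1\le i\le m$. Let $\omega=1/(6m+6)$ and $r_i=\frac12+(3i+1)\omega$. Draw $I$ uniformly from $\{0,\dots,m\}$. Set $\rho=r_I$ if $s_I=1$, and otherwise set $\rho=r_I\pm\omega$ with a fair sign. With one more independent sign $X_0$, the market is
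$$X=X_0(1,x,\xi),\qquad R=X_0\rho.$$
The features have the required independence, and $\rho\in[\frac12,1]$.

**Lemma 4.** *Let $\beta=\omega/8$ and $\zeta=\beta/(16m+16)$. For $J\in\mathcal J$, let $n_J$ be the number of $i\in J$ with $x_i=1$, and put*
$$G=1-\sum_{i\in J}\frac{\beta\,\mathbf 1_{\{\rho>r_i\}}}{r_i+\omega}-\zeta\lfloor n_J/2\rfloor\mathbf 1_{\{\rho=r_0\}}-\zeta m\,\mathbf 1_{\{\rho>r_0\}}.$$
*Then $q^J=\mathbf E[GRX]$ is the policy of an investor with $\gamma=1$ and $\lambda=\frac12$.*

*Proof.* Since $\mathbf E[\rho\mid I,x,\xi]=r_I$,
$$(m+1)\,\mathbf E[G\rho\mid x,\xi]=\text{const}+\frac\beta4\sum_{i\in J}x_i-\zeta r_0\lfloor n_J/2\rfloor\frac{1+s_0}2+\zeta m(r_0+\omega)\frac{s_0}4.\tag{9}$$
Moreover, $\lfloor n_J/2\rfloor=\text{const}+\frac14\sum_{i\in J}x_i+\frac14(-1)^{|J|}\chi_J$.

We can now read off $q^J$. Its first coordinate is $\mathbf E[G\rho]\ge\frac14$, because $G\in[\frac12,1]$. It puts a common weight in $[2\zeta,4\zeta]$ on each $x_i$ with $i\in J$, and zero on the other $x_i$. Its $\xi$-block has $\ell_1$ norm at most $\zeta$.

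The payoff $R\,X^Tq^J$ is therefore within $\omega/32$ of $\rho\,\mathbf E[G\rho]$, so it is strictly larger in states with larger $\rho$. Among states with $\rho=r_0$, it is strictly larger when $n_J$ is larger. Thus $G$ is a nonincreasing function of the payoff.

Extend this function to a continuous nonincreasing $u':\mathbb R\to[\frac12,1]$. Then $q^J=\mathbf E[u'(R\,X^Tq^J)RX]$, which is the optimality condition. ∎

Let $z_J$ be the $\xi$-block of $q^J$. Suppose that $\|z_J\|\le b$ and $|f_J^Tz_J|\ge a$ for some orthonormal vectors $f_J$. If an orthogonal projection $P$ moves each $z_J$ by at most $a/2$, then $b\|Pf_J\|\ge a/2$. Since $\sum_J\|Pf_J\|^2\le\operatorname{rank}P$, we get
$$N_M(a/2)\ge|\mathcal J|\,a^2/4b^2.$$

In Market I, (9) allows
$$f_J=2^{-m/2}\chi_J,\qquad b=2^{-m/2}\zeta,\qquad a=2^{-m/2}\zeta r_0/(8m+8).$$
So $N_M(c\,2^{-m/2}m^{-3})\ge c\,2^m/m^2$, which gives Theorem 2.

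In Market II, $z_J$ is a multiple of the $J$-th coordinate vector, and we may take $a=b=\zeta r_0/(4m+4)$. So $N_M(c\,m^{-3})\ge|\mathcal J|/4$, which gives Theorem 3. ∎

### 2.4 The unregularized optimum

The same indices also serve investors who do not regularize.

**Corollary.** *Let $V$ attain $N_M(\varepsilon)$. For every utility $u$ and every $q\in\mathbb R^p$,*
$$\sup_{v\in V}\Psi_u(v)\ge\Psi_u(q)-\sqrt{2\varepsilon}\,\gamma\bar r\|q\|.$$

*Proof.* We have $\Psi_u(q_{u,\lambda})\ge\Psi_u(q)-\lambda\|q\|^2$. Projecting $q_{u,\lambda}$ onto $V$ costs at most $\varepsilon\gamma^2\bar r^2/2\lambda$. It remains to optimize over $\lambda$. ∎

This applies to the true optimum $q^\star$ whenever the market is efficient in the sense of [1], that is, whenever $\|q^\star\|$ is finite.

## 3 Conclusion

With independent light-tailed features, one return supports only about $\varepsilon^{-2}$ directions of optimal investment at accuracy $\varepsilon$, however many features there are. With $t$-wise independent features it can support exponentially many. The power of the logarithm in Theorem 1 is large and has not been optimized. The proof gives no efficient way to compute the indices, and we do not claim that the Corollary or the exponent $1/3$ in Theorem 3 is sharp.

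## 4 Appendix

**Claim 1.** *Let $\phi$ be concave and 1-Lipschitz, and let $\phi_\sigma(y)=\mathbf E\phi(y+\sigma L)$ with $L$ standard logistic. Then $g=\phi_\sigma'$ and $\kappa=-g'$ are real analytic, and*
$$|g|\le1,\qquad0\le\kappa\le1/\sigma,\qquad|\kappa'|\le\kappa/\sigma,\qquad|\kappa^{(s)}|\le C\,s!\,\sigma^{-s}\kappa.$$
*With the parameters of Section 2.2, every $z$ with $|z|\le\ell^2\delta$ satisfies*
$$\phi(y+z)-\phi(y)\le g(y)z-\eta\kappa(y)z^2+C\ell\sigma^2(1+\kappa(y)).$$

*Proof.* Up to an affine term, $\phi$ is a mixture of the functions $(-a)_+-(y-a)_+$, under a measure $\mathsf m(da)$ of mass at most 2. With $\pi=1/(1+e^{-(y-a)/\sigma})$, we have $\kappa=\sigma^{-1}\int\pi(1-\pi)\,d\mathsf m$. The first three bounds follow. The fourth is Cauchy's estimate, since on a complex disc of radius 1 the logistic density is at most a constant times its value at the real center.

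The smoothing of $-(\cdot-a)_+$ has tangent line $-\pi(\cdot-a)-\sigma H(\pi)$, where $H$ is the binary entropy. We have $-(\cdot-a)_+\le-\pi(\cdot-a)$, $H(\pi)\le C\ell\pi(1-\pi)+e^{-\ell}$, and $e^{-\ell}\le\sigma$. So for every $y'$,
$$\phi(y+z)\le\phi_\sigma(y')+g(y')(y+z-y')+C\ell\sigma^2(1+\kappa(y')).$$

Take $y'=y+6\eta z$, so that $|y'-y|\le\sigma$. Between $y$ and $y'$, the function $\kappa$ varies by a factor of at most 3. Hence $g(y')z\le g(y)z-2\eta\kappa(y)z^2$. Concavity and Jensen's inequality give $\phi_\sigma(y')\le\phi(y)+6\eta\,g(y)z$. Substituting these two bounds proves the claim. ∎

**Claim 2** (cf. [2, 13]). *Let $Y$ be centered with $|Y|\le\ell$, where $\ell$ is large. Its cumulants satisfy $|k_s|\le(s\ell)^s$, and for smooth $f$,*
$$\Big|\mathbf E[Yf(Y)]-\sum_{s=1}^\ell\frac{k_{s+1}}{s!}\mathbf Ef^{(s)}(Y)\Big|\le\ell^{3\ell}\sup_{|y|\le\ell}\frac{|f^{(\ell+1)}(y)|}{(\ell+1)!}.$$

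*Proof.* The partition formula for cumulants bounds $|k_s|$ by $\ell^s$ times the number of ordered partitions of $s$ points, which is at most $s^s$.

For polynomials of degree at most $\ell$, the left side vanishes by the moment–cumulant recursion. We may therefore subtract from $f$ its Taylor polynomial at 0. If $D$ denotes the supremum on the right, the difference satisfies $|f^{(s)}|/s!\le D\binom{\ell+1}{s}\ell^{\ell+1-s}$ on $[-\ell,\ell]$. The total error is at most $D\,(2\ell(\ell+1))^{\ell+2}\le D\,\ell^{3\ell}$. ∎
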